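\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{Worst-Case Limits on the Compression of Decision Sets:\\
A $2^{\Theta(k\log k)}$ Bound for Networks of Pathwidth $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how compactly the decision sets of combinatorial bandit problems on networks can be stored. For the $s$-$t$ paths or the Steiner trees of a network with $d$ edges and pathwidth $k$, frontier-based search builds a {\it zero-suppressed binary decision diagram} (ZDD) of size $d\cdot2^{O(k\log k)}$. We prove that this is optimal in the worst case, up to the constant in the exponent: on some networks of maximum degree three, every representation built from unions and disjoint joins has size $2^{\Omega(k\log k)}$. This covers ZDDs under any arm order, their unordered and nondeterministic variants, and decomposable negation normal forms. The proof rests on a bound for permutations. If $\cA$ and $\cB$ are sets of permutations of $n$ points and every product of a member of $\cA$ and a member of $\cB$ is an $n$-cycle, then $|\cA||\cB|\le(n!)^{5/3+o(1)}$. Hence the nondeterministic communication complexity of deciding whether two perfect matchings form a Hamiltonian cycle is $\Theta(n\log n)$, which improves the $\Omega(n\log\log n)$ bound of Raz and Spieker (1995).
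\end{abstract}

\section{Introduction}

In the combinatorial multi-armed bandit (CMAB) problem~\cite{cl}, a player repeatedly picks a set of arms, called a {\it super arm}, from a fixed {\it decision set}, and sees only the total loss of the picked arms. In network applications the arms are edges. The super arms are $s$-$t$ paths in the online shortest path problem and Steiner trees in the dynamic Steiner tree problem.

Such decision sets are too large to list. Sakaue, Ishihata and Minato~\cite{sim} therefore store them as ZDDs~\cite{minato} and run an exponential-weights algorithm, \textsc{CombWM}, on the diagram. The cost of a round is then governed by the size of the diagram. For a network with $d$ edges and pathwidth $k$, frontier-based search~\cite{kawahara,knuth} gives size $d\cdot2^{O(k\log k)}$, because it records which frontier vertices are connected to each other.

It is natural to hope for a better compression. A diagram could read the arms in different orders on different branches, guess a short certificate of connectivity, or split the network recursively. Moreover, algebraic algorithms solve the corresponding counting and optimization problems with only $2^{O(k)}$ states~\cite{bckn}. The best lower bound known to us that allows all this freedom is $2^{\Omega(k\log\log k)}$, proved for the traveling salesperson problem by Kluk and Nederlof~\cite{kn}. It comes from a communication bound of Raz and Spieker~\cite{rs}.

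In this paper we close the gap. We first construct networks of pathwidth at most $k$ and maximum degree three on which every {\it union--join circuit} for the $s$-$t$ paths or the Steiner trees has size $2^{\Omega(k\log k)}$. These circuits allow all three ideas above. On related networks the bound persists even if almost all super arms may be discarded, and it extends to $(\min,+)$ circuits. The main step is to determine the order of the Raz--Spieker communication complexity, which is $n\log n$. We then note that the determinant method of~\cite{bckn} executes a round of \textsc{CombWM} in $2^{O(k)}d^3$ arithmetic operations. Thus the factor $\log k$ in the exponent is a cost of storing the decision set, and the learning algorithm can avoid it.

Our lower bounds use no complexity assumption. They are asymptotic and concern worst-case networks, so particular networks may have much smaller diagrams.

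\section{Related work}

Bandit algorithms whose running time depends on a compact description of the decision set are given in~\cite{maiti,sim}. ZDDs also serve as strategy sets in congestion games~\cite{masiha}. Upper bounds on diagram size in terms of the frontier go back to Sekine, Imai and Tani~\cite{sekine}; see~\cite{inoue} for the relation to pathwidth and~\cite{emoto} for matroids.

For a deterministic diagram with a fixed arm order, one obtains a lower bound by counting distinguishable frontier states. This argument fails once guessing is allowed. The standard replacement is to cover the family by balanced rectangles~\cite{bova}. Lower bounds that are single-exponential in a width parameter are known for monotone formulas of bounded arity and degree~\cite{ams}.

The closest results are those of~\cite{kn,rs}. Raz and Spieker considered two parties who each hold a perfect matching between the same two $n$-element sets, and who must decide whether the union is a Hamiltonian cycle. They showed that the matrix of this problem has rank $2^{O(n)}$, while its nondeterministic communication complexity is $\Omega(n\log\log n)$. Sending one matching takes $O(n\log n)$ bits. Kluk and Nederlof transferred this lower bound to $(\min,+)$ circuits on graphs of bounded pathwidth. We follow their plan of reducing circuits to this matrix, and we replace the Raz--Spieker bound with one of optimal order.

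Our proof borrows three general ideas. Restricting a family until no element is too popular is the spreadness argument used, for example, in~\cite{alwz}. Fixing a few elements to shrink the set of available elements is the principle of the container method; see~\cite{bs}. Bounding power sums with the Fej\'er kernel is classical~\cite[Chapter~5]{montgomery}. We use no theorem from these works as a black box.

\section{Decision sets and their compression}\label{sec:setting}

Let $E$ be the edge set of a connected undirected network, and let $d=|E|$. A decision set is a family $\cS\subseteq2^E$. An {\it $s$-$t$ path} is the edge set of a simple path from $s$ to $t$. Given at least two terminals, a {\it Steiner tree} is the edge set of a tree that contains all of them. In round $\tau=1,\dots,T$ the player picks $X_\tau\in\cS$ and pays $\ell_\tau(X_\tau)=\sum_{e\in X_\tau}\ell_{\tau,e}$, where $|\ell_\tau(X)|\le1$ for all $X\in\cS$. The regret is
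\[
\sum_{\tau=1}^T\ell_\tau(X_\tau)-\min_{X\in\cS}\sum_{\tau=1}^T\ell_\tau(X).
\]

For a family $\cA$ of sets, let $\supp\cA$ be the union of its members. A {\it union--join circuit} is a directed acyclic graph in which every gate computes a family of subsets of $E$. An input gate computes $\emptyset$, $\{\emptyset\}$, or $\{\{e\}\}$ for some $e\in E$. Every other gate has two children, computing $\cA$ and $\cB$, and it computes either
\[
\cA\cup\cB\qquad\text{or}\qquad\cA\sqcup\cB:=\{A\cup B\mid A\in\cA,\ B\in\cB\}.
\]
The {\it join} $\sqcup$ is allowed only if $\supp\cA\cap\supp\cB=\emptyset$. One gate is the output, and the {\it size} is the number of gates.

A ZDD vertex with label $e$ whose children represent $\cA_0$ and $\cA_1$ represents $\cA_0\cup(\{\{e\}\}\sqcup\cA_1)$. So a ZDD gives a circuit with at most three gates per vertex. The translation only needs that no route tests an arm twice, and hence it also applies, with linear size, to unordered and nondeterministic diagrams. A decomposable negation normal form (DNNF)~\cite{darwiche}, and in particular a read-once binary decision diagram, gives a circuit for its family of models that is larger by a factor $O(d)$: each skipped variable $e$ is supplied by a join with $\{\emptyset\}\cup\{\{e\}\}$.

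A {\it path decomposition} of width $k$ is a sequence of vertex sets, called bags, of size at most $k+1$, such that every edge lies in a bag and the bags containing any given vertex are consecutive. The {\it pathwidth} is the least possible width. Order the edges by the first bag that contains them. A vertex is {\it active} at step $j$ if it has an incident edge at a position $\le j$ and one at a position $\ge j$. All active vertices lie in the bag of the $j$-th edge, so there are at most $k+1$ of them. Frontier-based search keeps their degrees (capped at three), their partition into components, and a flag for a finished component. This gives the known ZDDs of size $d\cdot2^{O(k\log k)}$ for both decision sets~\cite{inoue,kawahara}.

\section{Lower bounds for compressed decision sets}\label{sec:results}

We now state the results. Their proofs are in the supplementary material.

\begin{thm}\label{thm:size}
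For every sufficiently large $k$, there is a network with maximum degree three, pathwidth at most $k$, $O(k^2\log k)$ vertices, and two vertices $s,t$, with the following property. Every union--join circuit for its $s$-$t$ paths, or for its Steiner trees with any set of terminals, has size at least $k^{k/200}$.
\end{thm}

\begin{thm}\label{thm:perm}
Let $\cA$ and $\cB$ be sets of permutations of $n$ points such that $b\circ a$ is an $n$-cycle for all $a\in\cA$ and $b\in\cB$. Then $|\cA||\cB|\le(n!)^2\,n^{-(1/3-o(1))n}$.
\end{thm}

Exactly $(n!)^2/n$ pairs of permutations have an $n$-cycle as their product. By Theorem~\ref{thm:perm}, covering them by rectangles $\cA\times\cB$ that contain no other pair takes $n^{(1/3-o(1))n}$ rectangles. The nondeterministic communication complexity of the Raz--Spieker problem is therefore $\Theta(n\log n)$. A union of two perfect matchings is connected exactly when it is a Hamiltonian cycle, and a spanning tree certifies connectivity. So certifying that an $n$-vertex graph shared between two parties is connected also takes $\Theta(n\log n)$ bits. For deterministic protocols this order was shown in~\cite{hmt}.

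The idea for Theorem~\ref{thm:perm} is as follows. We pass to a rectangle that is extremal for a potential which rewards density and penalizes support. In this rectangle no edge is very likely, and fixing a few edges makes few others unavailable. The first property gives many short closed walks in the graph of available edges. The second shows that one of these walks is realized by a single pair $(a,b)$, whose product then has a short cycle.

One might try to save space by storing only some of the super arms. The next theorem shows that a small circuit then misses almost all of a family of paths, each of which can be the unique best super arm.

\begin{thm}\label{thm:lossy}
For every sufficiently large $k$, there is a network with pathwidth at most $k$ and $n=O(k\log k)$ vertices, and a nonempty family $\cH$ of Hamiltonian $s$-$t$ paths, with the following property. Let $\cS$ be the $s$-$t$ paths, or the Steiner trees for a terminal set containing $s$ and $t$. If $\cS'\subseteq\cS$ has a union--join circuit of size at most $k^{k/400}$, then
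\[
|\cS'\cap\cH|\le k^{-k/400}|\cH|.
\]
For each $X^*\in\cH\setminus\cS'$, a player who chooses only from $\cS'$ has regret at least $T/n$ when the loss is always $0$ on the edges of $X^*$ and $1/n$ on the other edges.
\end{thm}

The bounds also apply to dynamic programs that never build a diagram. For arm weights $z\in\R^E$, the {\it partition function} of $\cS$ is $Z(z):=\sum_{X\in\cS}\prod_{e\in X}z_e$.

\begin{cor}\label{cor:dp}
For every sufficiently large $k$, each of the following tasks needs at least $k^{k/200}$ gates on some network with pathwidth at most $k$ and $k^{O(1)}$ vertices:
\begin{itemize}
\item[(a)] computing $Z$ for the $s$-$t$ paths, or for the Steiner trees, from the variables and positive constants by binary additions and multiplications;
\item[(b)] computing the minimum weight of a Hamiltonian cycle, for all nonnegative edge weights, from the weights and the constant $0$ by binary $\min$ and $+$ operations.
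\end{itemize}
\end{cor}

\section{\textsc{CombWM} without a stored decision set}\label{sec:algorithm}

In each round, \textsc{CombWM} accesses $\cS$ in two ways~\cite{sim}. It samples from a distribution proportional to $\prod_{e\in X}z_e$ with $z>0$, and it computes the probability that two given arms both occur. Both tasks become cheaper if terms may cancel. The following is an application of the determinant method of Bodlaender, Cygan, Kratsch and Nederlof~\cite{bckn}, included for comparison with Theorem~\ref{thm:size}.

\begin{prop}
Let $\cS$ be the $s$-$t$ paths or the Steiner trees of a network, given with a path decomposition of width $k$. Then a sample and all co-occurrence probabilities can be obtained with $2^{O(k)}d^3$ arithmetic operations and $d$ Bernoulli draws.
\end{prop}

\begin{proof}
Put $Z(y,z):=\sum_{X\in\cS}\prod_{e\in X}z_e\prod_{e\notin X}y_e$. Setting $y_e=0$ forces $e$ in, and setting $z_e=0$ forces it out. So $O(d)$ evaluations let us sample the arms one at a time, and $O(d^2)$ evaluations give the co-occurrence probabilities. It suffices to evaluate $Z(y,z)$ in $2^{O(k)}d$ operations.

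For Steiner trees, let $s$ be a terminal. Take anticommuting generators $\theta_v,\bar\theta_v$ for $v\ne s$, and set $\theta_s=\bar\theta_s=0$. For $e=uv$ let $g_e=(\bar\theta_u-\bar\theta_v)(\theta_u-\theta_v)$. The elements $g_e$ and $\bar\theta_v\theta_v$ have even degree, so they commute with everything. For $X\subseteq E$, let $W$ be the set of vertices other than $s$ that $X$ touches. The coefficient of $\prod_{v\in W}\bar\theta_v\theta_v$ in $\prod_{e\in X}g_e$ is zero unless $|X|=|W|$. In that case it is the squared determinant of the $W\times X$ submatrix of the signed incidence matrix. Hence it is $1$ if $X$ is a spanning tree of $W\cup\{s\}$, and $0$ otherwise. Both decision sets consist of such trees with conditions on the degrees.

We process the edges in the order of Section~\ref{sec:setting}. For each assignment of capped degrees to the active vertices, we keep an element of the algebra on their generators. At edge $e$ we either multiply by $y_e$, or multiply by $z_eg_e$ and update the degrees. After the last edge of a vertex $v$, we discard the assignments in which its degree is forbidden. If $v\ne s$ has positive degree, we keep only the terms containing $\bar\theta_v\theta_v$ and remove that factor. We then sum over the degree of $v$. The table has at most $16^{k+1}$ coefficients, and its final value is $Z(y,z)$.
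\end{proof}

\section{Conclusion}

We showed that storing the $s$-$t$ paths or the Steiner trees of a network of pathwidth $k$ by unions and disjoint joins takes size $2^{\Theta(k\log k)}$ in the worst case, apart from a factor linear in the number of edges. In this sense frontier-based search cannot be improved by reordering, guessing, or recursive decomposition, whereas cancellation removes the logarithm from the exponent. The underlying result is the $\Theta(n\log n)$ bound for the Raz--Spieker problem. We have not determined the constants in the exponents. In particular, the best constant in Theorem~\ref{thm:perm} lies between $1/3$ and $1$, the latter being attained when $\cA$ is a single permutation.

\newpage
\begin{center}\textbf{\large Supplementary material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

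Section~\ref{s1} recalls two classical inequalities, and Section~\ref{s2} proves two preliminary lemmas. Section~\ref{s3} proves Theorem~\ref{thm:perm}. Section~\ref{s4} uses it to prove Theorem~\ref{thm:size}, Theorem~\ref{thm:lossy} and Corollary~\ref{cor:dp}.

\section{Classical inequalities}\label{s1}

\begin{thm}[Schur's inequality]\label{thm:schur}
If a real $m\times m$ matrix $M$ has complex eigenvalues $\mu_1,\dots,\mu_m$, counted with algebraic multiplicity, then $\sum_i|\mu_i|^2\le\sum_{i,j}M(i,j)^2$.
\end{thm}

\begin{thm}[Fej\'er's inequality]\label{thm:fejer}
For every positive integer $J$ and every complex $z$ with $|z|\le1$,
\[
F_J(z):=\operatorname{Re}\sum_{j=1}^J\Big(1-\frac{j}{J+1}\Big)z^j\ge-\frac12.
\]
\end{thm}

On the unit circle, Theorem~\ref{thm:fejer} says that the Fej\'er kernel $1+2F_J$ is nonnegative. It extends to the disc because $F_J$ is harmonic.

\section{Preliminaries for the proofs}\label{s2}

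The first lemma finds short closed walks in a Markov chain with small transition probabilities. The chain need not be reversible or aperiodic.

\begin{lem}\label{lem:trace}
Let $\kappa$ be a positive integer, and let $M$ be an $m\times m$ stochastic matrix with all entries at most $\kappa/m$. Then $\tr(M^q)\ge1/2$ for some integer $q$ with $2\le q\le16\kappa$.
\end{lem}

\begin{proof}
Let $J=8\kappa$. We have $F_J(z)\ge-2|z|$ on the unit disc. For $|z|\ge1/2$ this follows from Theorem~\ref{thm:fejer}, and for $|z|\le1/2$ it follows from $|F_J(z)|\le|z|/(1-|z|)$.

The eigenvalues $\mu_i$ of $M$ lie in the unit disc, and one of them is $1$. The entries of $M$ sum to $m$, so Theorem~\ref{thm:schur} gives $\sum_i|\mu_i|^2\le\kappa$. Since $F_J(1)=J/2=4\kappa$,
\[
\sum_{j=1}^J\Big(1-\frac{j}{J+1}\Big)\tr(M^{2j})=\sum_iF_J(\mu_i^2)\ge4\kappa-2\kappa=2\kappa.
\]
The coefficients on the left are positive and sum to $4\kappa$. Hence one of the traces is at least $1/2$.
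\end{proof}

The second lemma is the usual cover of a circuit by balanced rectangles; compare~\cite{bova}. Consider a union--join circuit for $\cS$. For a gate $\gamma$, let $\cA_\gamma$ be its family, and put
\[
\cB_\gamma:=\{B\subseteq E\setminus\supp\cA_\gamma\mid A\cup B\in\cS\text{ for all }A\in\cA_\gamma\}.
\]

\begin{lem}\label{lem:cover}
If $X\in\cS$ and $|X|=N\ge2$, then there is a gate $\gamma$ such that $X=A\cup B$ with $A\in\cA_\gamma$, $B\in\cB_\gamma$ and $N/3\le|A|\le2N/3$.
\end{lem}

\begin{proof}
Start at the output with $A=X$ and $B=\emptyset$. At a union gate, move to a child whose family contains $A$. At a join gate, write $A=A_1\cup A_2$ according to the two children, with $|A_1|\ge|A_2|$. Move to the first child and replace $(A,B)$ with $(A_1,B\cup A_2)$. Both moves preserve $X=A\cup B$, $A\in\cA_\gamma$ and $B\in\cB_\gamma$; for a join this uses the disjointness of the supports. Stop as soon as $|A|\le2N/3$, which happens at the latest at an input gate. A move keeps at least half of $A$, so $|A|\ge N/3$.
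\end{proof}

\section{Proof for the bound on permutations}\label{s3}

Let $U$ and $V$ be disjoint sets of size $m$. Let $\cA$ be a nonempty set of bijections $U\to V$, and let $\cB$ be a nonempty set of bijections $V\to U$. We view a bijection as a set of $m$ arcs. We call $(\cA,\cB)$ a {\it cyclic pair of order $m$} if $a\cup b$ is a single directed cycle through $U\cup V$ for all $a\in\cA$ and $b\in\cB$. Equivalently, every $b\circ a$ is an $m$-cycle. We prove Theorem~\ref{thm:perm} in the following explicit form.

\begin{thm}\label{thm:permdetail}
Let $n$ be sufficiently large and let $\kappa=\lfloor n^{1/6}/\ln n\rfloor$. Every cyclic pair of order $n$ satisfies
\[
|\cA||\cB|\le(n!)^2\,e^{3n}\kappa^{-2n}.
\]
\end{thm}

Fix $n$ and $\kappa$. For a cyclic pair of any order $m$ with $1\le m\le n$, define
\begin{equation}\label{eq:potential}
\Phi(\cA,\cB):=\ln\frac{|\cA||\cB|}{(m!)^2}+2m\ln\kappa-\frac{|\supp\cA|+|\supp\cB|}{n}.
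\end{equation}
There are finitely many such pairs up to renaming. In the next three lemmas, $(\cA,\cB)$ maximizes $\Phi$ among all of them, and its order $m$ is at least $2$. For uniformly random $a\in\cA$ and $b\in\cB$, put
\[
P(u,v):=\Pr[a(u)=v],\qquad Q(v,u):=\Pr[b(v)=u],\qquad M:=PQ.
\]
These three matrices are doubly stochastic.

\begin{lem}\label{lem:light}
For all $u,u'\in U$ and $v\in V$,
\[
P(u,v)Q(v,u')\le\frac{\kappa^2}{m^2},\qquad
P(u,v)\le\frac{\kappa^2}{m},\qquad
Q(v,u')\le\frac{\kappa^2}{m},\qquad
M(u,u')\le\frac{\kappa}{m}.
\]
\end{lem}

\begin{proof}
For the first inequality we may assume $P(u,v)Q(v,u')>0$. Then $u\ne u'$, since $m\ge2$ and the pair is cyclic. Keep only the $a$ with $a(u)=v$ and the $b$ with $b(v)=u'$. Contract the path $u\to v\to u'$ to a single element of $U$. This element inherits the arc of $a$ that leaves $u'$ and the arc of $b$ that enters $u$.

The contracted $a$ depends only on $a$ and determines it, and the same holds for $b$. Contracting a subpath of a cycle leaves a cycle. We thus obtain a cyclic pair $(\cA',\cB')$ of order $m-1$, with $|\cA'|=P(u,v)|\cA|$ and $|\cB'|=Q(v,u')|\cB|$. Its supports are no larger than before. By maximality,
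\[
0\ge\Phi(\cA',\cB')-\Phi(\cA,\cB)\ge\ln\big(m^2P(u,v)Q(v,u')\big)-2\ln\kappa,
\]
which is the first inequality. Summing it over $u'$ gives the second, and summing it over $u$ gives the third. Finally, the first inequality and the Cauchy--Schwarz inequality give
\[
M(u,u')\le\frac{\kappa}{m}\sum_{v}\sqrt{P(u,v)Q(v,u')}\le\frac{\kappa}{m}.\qedhere
\]
\end{proof}

Call a sequence of arcs $F=(e_1,\dots,e_j)$ {\it good for $\cA$} if
\[
\Pr[e_i\in a\mid e_1,\dots,e_{i-1}\in a]\ge\frac1{2m^2}\qquad(i=1,\dots,j).
\]
Repetitions are allowed, and the empty sequence is good. The arcs of a good sequence all lie in some common member of $\cA$. For a good $F$, let $D(F)$ be the set of arcs $e\in\supp\cA$ such that $(e_1,\dots,e_j,e)$ is not good. We make the same definitions for $\cB$.

\begin{lem}\label{lem:robust}
If $F$ has length $j$ and is good for $\cA$ or for $\cB$, then $|D(F)|\le(j+1)\,n\ln(2m^2)$.
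\end{lem}

\begin{proof}
We treat $\cA$; the other case is the same. At least a fraction $(2m^2)^{-j}$ of the members of $\cA$ contain all arcs of $F$. Each arc of $D(F)$ lies in less than a fraction $1/(2m^2)$ of these members, and $|D(F)|\le m^2$. So at least half of them avoid $D(F)$. Let $\cA'$ consist of those that do. Then
\[
|\cA'|\ge(2m^2)^{-(j+1)}|\cA|,\qquad\supp\cA'\subseteq\supp\cA\setminus D(F).
\]
The pair $(\cA',\cB)$ is cyclic of order $m$. By maximality,
\[
0\ge\Phi(\cA',\cB)-\Phi(\cA,\cB)\ge-(j+1)\ln(2m^2)+\frac{|D(F)|}{n}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:upper}
For every integer $q$ with $2\le q<m$,
\[
\tr(M^q)\le\frac{2q^2\kappa^4\,n\ln(2m^2)}{m^2}.
\]
\end{lem}

\begin{proof}
With indices modulo $q$, the trace is the total weight of all closed walks:
\begin{equation}\label{eq:walks}
\tr(M^q)=\sum_{u_1,v_1,\dots,u_q,v_q}\ \prod_{i=1}^qP(u_i,v_i)\,Q(v_i,u_{i+1}).
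\end{equation}
Consider a term of positive weight, and put $e_i=(u_i,v_i)\in\supp\cA$ and $f_i=(v_i,u_{i+1})\in\supp\cB$. Suppose that $(e_1,\dots,e_q)$ is good for $\cA$ and $(f_1,\dots,f_q)$ is good for $\cB$. Then some $a\in\cA$ contains every $e_i$, and some $b\in\cB$ contains every $f_i$. This gives $(b\circ a)^q(u_1)=u_1$, which is impossible because $b\circ a$ is an $m$-cycle and $0<q<m$.

Hence one of the two sequences has a first failure. That is, for some $i$, either $(e_1,\dots,e_{i-1})$ is good and $e_i\in D(e_1,\dots,e_{i-1})$, or the same holds for the arcs $f_1,\dots,f_i$. We bound the weight of each of these $2q$ events.

Take the failure at $e_i$, and fix all summation variables except $u_i$ and $v_i$. This fixes $e_1,\dots,e_{i-1}$. By Lemma~\ref{lem:robust}, at most $qn\ln(2m^2)$ values of $(u_i,v_i)$ belong to the event. Exactly three factors of Eq.~\eqref{eq:walks} involve these variables, and Lemma~\ref{lem:light} gives
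\[
Q(v_{i-1},u_i)\cdot P(u_i,v_i)Q(v_i,u_{i+1})\le\frac{\kappa^2}{m}\cdot\frac{\kappa^2}{m^2}.
\]
The other factors form an open walk from $u_{i+1}$ to $v_{i-1}$. Since $P$ and $Q$ are stochastic, their product sums to $m$ over the remaining variables. The event therefore has weight at most $q\kappa^4n\ln(2m^2)/m^2$.

For the failure at $f_i$, fix all variables except $v_i$ and $u_{i+1}$. This fixes $f_1,\dots,f_{i-1}$. The three relevant factors satisfy $P(u_i,v_i)Q(v_i,u_{i+1})\cdot P(u_{i+1},v_{i+1})\le\kappa^4/m^3$, and the others again sum to $m$. So the same bound holds. Adding the $2q$ bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:permdetail}]
Suppose that the maximizer of $\Phi$ has order $m>n/\ln n$. For large $n$ we then have $m>16\kappa\ge16$. By Lemmas~\ref{lem:trace} and~\ref{lem:light}, there is a $q$ with $2\le q\le16\kappa$ and $\tr(M^q)\ge1/2$. Lemma~\ref{lem:upper} gives
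\[
\frac12\le\frac{512\,\kappa^6\,n\ln(2n^2)}{m^2}\le\frac{512\ln(2n^2)}{(\ln n)^4},
\]
which is false for large $n$.

Thus $m\le n/\ln n$. The first and last terms of Eq.~\eqref{eq:potential} contribute at most zero, so the maximum of $\Phi$ is at most $2m\ln\kappa\le n$. Now let $(\cA,\cB)$ be any cyclic pair of order $n$. Its two supports have at most $2n^2$ arcs in total, and hence
\[
\ln\frac{|\cA||\cB|}{(n!)^2}+2n\ln\kappa-2n\le\Phi(\cA,\cB)\le n.\qedhere
\]
\end{proof}

\section{Proof for the size lower bounds}\label{s4}

Let $w$ be large, $h=2\lceil\log_2w\rceil$ and $N=hw$. The network $H_w$ has $h$ layers $V_1,\dots,V_h$ of $w$ vertices each, indexed modulo $h$. Its edge set $E$ consists of all pairs between $V_i$ and $V_{i+1}$, for every $i$. The network is undirected, but in the proof we regard each such edge as pointing from $V_i$ to $V_{i+1}$.

Let $\Omega$ be the family of edge sets in which every vertex has exactly one incoming and one outgoing edge. A member of $\Omega$ consists of bijections $\pi_i:V_i\to V_{i+1}$, so $|\Omega|=(w!)^h$. Let $\cH\subseteq\Omega$ consist of the members that form a single cycle. For a uniform member of $\Omega$, the permutation $\pi_h\circ\dots\circ\pi_1$ is uniform, so $|\cH|=|\Omega|/w$. We call a family $\cS\subseteq2^E$ {\it sound} if $\cS\cap\Omega\subseteq\cH$. All the size bounds follow from the next statement.

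\begin{thm}\label{thm:sizedetail}
Let $w$ be sufficiently large. If a sound family $\cS$ has a union--join circuit of size $g$, then
\[
|\cS\cap\cH|\le g\,w^{-w/50}\,|\cH|.
\]
\end{thm}

Fix a gate $\gamma$. Color the edges in $\supp\cA_\gamma$ red and all other edges blue. Let $\cR_\gamma$ be the set of $X\in\cH$ whose red part belongs to $\cA_\gamma$, whose blue part belongs to $\cB_\gamma$, and which have between $N/3$ and $2N/3$ red edges. A {\it run} of $X$ is a maximal monochromatic subpath of the cycle. Put
\[
r=\lfloor w/12\rfloor,\qquad\Gamma=\Big(\frac{eN}{2r}\Big)^{2r},
\]
so that an $N$-element set has at most $\Gamma$ subsets of size at most $2r$. We count the members of $\cR_\gamma$ in two lemmas, according to their number of runs.

\begin{lem}\label{lem:few}
At most $\Gamma\,w^{-w/6}|\Omega|$ members of $\cR_\gamma$ have fewer than $r$ red runs.
\end{lem}

\begin{proof}
For such an $X$, let $C$ be the set of vertices whose two edges have different colors. Then $|C|<2r\le w/6$, so there are at most $\Gamma$ choices of $C$. Fix one.

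Let $O_i$ and $I_i$ be the sets of vertices in $V_i$ whose outgoing edge, respectively incoming edge, is red. Then
\[
O_i\mathbin{\triangle}I_i=C\cap V_i,\qquad\pi_i(O_i)=I_{i+1}.
\]
Hence any two of the numbers $|O_i|$ differ by at most $|C|\le w/6$. Their average lies in $[w/3,2w/3]$, so each of them lies in $[w/6,5w/6]$.

Now fix $\pi_i$ for all odd $i$. For even $i$, the bijections $\pi_{i-1}$ and $\pi_{i+1}$ determine $I_i$ and $O_{i+1}$. Together with $C$, these determine $O_i$ and $I_{i+1}$. Since $\pi_i$ maps $O_i$ onto $I_{i+1}$, the number of choices for $\pi_i$ is at most
\[
w!\Big/\binom{w}{|O_i|}\le w!\,2^{-w/6}.
\]
Here we used $\binom wx\ge2^{\min(x,w-x)}$. There are $h/2\ge\log_2w$ even indices, so each $C$ accounts for at most $(w!)^h\,w^{-w/6}$ members.
\end{proof}

\begin{lem}\label{lem:many}
For large $w$, at most $\Gamma\,h^{2r}\,r^{-r/4}|\Omega|$ members of $\cR_\gamma$ have at least $r$ red runs.
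\end{lem}

\begin{proof}
For each such $X$, choose $r$ red runs by a fixed rule. Delete one edge from each of them, and one edge from the blue run that follows each of them. The $2r$ deleted edges alternate in color around the cycle. The remaining edge set $Y$ divides the vertices into $2r$ directed paths, some of which may be single vertices. Let $U$ be the set of the $r$ paths whose outgoing deleted edge is red, and let $V$ be the set of the other $r$ paths. We call $(Y,U)$ the {\it type} of $X$. The deleted red edges define a bijection $a_X:U\to V$, and the deleted blue edges define a bijection $b_X:V\to U$. The type and these two bijections determine $X$.

Let $X$ and $X'$ have the same type. Form $X''$ from $Y$, the deleted red edges of $X$, and the deleted blue edges of $X'$. Its red part is that of $X$ and its blue part is that of $X'$, so $X''\in\cS$ by the definition of $\cB_\gamma$. Every vertex has one incoming and one outgoing edge in $X''$, so $X''\in\Omega$. By soundness, $X''$ is a single cycle, and therefore $a_X\cup b_{X'}$ is a single cycle. Thus the bijections $a_X$ and the bijections $b_X$ of one type form a cyclic pair of order $r$. By Theorem~\ref{thm:perm}, each type has at most $(r!)^2r^{-r/4}$ members when $w$ is large.

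It remains to count the types. If $r_i$ edges are deleted between $V_i$ and $V_{i+1}$, then $Y$ has a matching of size $w-r_i$ there. The number of such matchings is
\[
\binom{w}{r_i}^2(w-r_i)!=\binom{w}{r_i}\frac{w!}{r_i!}.
\]
The multinomial theorem gives $\prod_i(1/r_i!)\le h^{2r}/(2r)!$. So the number of possible sets $Y$ is at most
\[
(w!)^h\,\frac{h^{2r}}{(2r)!}\sum_{r_1+\dots+r_h=2r}\ \prod_{i=1}^h\binom{w}{r_i}
=|\Omega|\,\frac{h^{2r}}{(2r)!}\binom{N}{2r}
\le|\Omega|\,\frac{\Gamma h^{2r}}{(2r)!}.
\]
For each $Y$ there are at most $(2r)!/(r!)^2$ choices of $U$. Multiplying the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sizedetail}]
By Lemma~\ref{lem:cover}, the $g$ sets $\cR_\gamma$ cover $\cS\cap\cH$. We have $\Gamma h^{2r}=\exp(O(w\ln\ln w))$ and $r^{-r/4}=w^{-(1/48-o(1))w}$. Since $|\Omega|=w|\cH|$, Lemmas~\ref{lem:few} and~\ref{lem:many} give
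\[
|\cR_\gamma|\le w^{-(1/48-o(1))w}|\cH|\le w^{-w/50}|\cH|
\]
for every gate, once $w$ is large.
\end{proof}

We now derive the statements of Section~\ref{sec:results}. Given $k$, put $w=\lfloor(k-2)/3\rfloor$. For large $k$,
\begin{equation}\label{eq:wk}
w^{w/50}\ge k^{k/200}.
\end{equation}
Let $G_w$ be obtained from $H_w$ by splitting one vertex of $V_1$ into $s$, which keeps the outgoing edges, and $t$, which keeps the incoming edges. The edge set is still $E$. In $G_w$ every member of $\cH$ is a Hamiltonian $s$-$t$ path, and every member of $\Omega\setminus\cH$ is disconnected. Hence every family of connected edge sets of $G_w$ is sound.

For $i=2,\dots,h-1$, take the bag consisting of $V_i$, $V_{i+1}$ and the first layer, including both $s$ and $t$. These bags show that $G_w$ has pathwidth at most $3w$. The same holds for $H_w$.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Order the edges of $G_w$ as in Section~\ref{sec:setting}. Replace each vertex $v$ with a path that has one node $(v,e)$ for every incident edge $e$, in this order. An original edge $e=uv$ now joins $(u,e)$ and $(v,e)$. Choose the new $s$ and $t$ on the paths that replace the old ones. The resulting network $G'$ has maximum degree three and $2hw^2=O(k^2\log k)$ nodes.

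To bound its pathwidth, let the $j$-th bag contain the two nodes of the $j$-th edge. For each vertex active at step $j$, also include the node of its last incident edge before step $j$, if there is one. A node $(v,e)$ then lies in the consecutive bags from $e$ to the next edge at $v$, or only in the bag of $e$ if there is no next edge. Every edge of $G'$ lies in a bag. The bags have size at most $3w+3$, so the pathwidth is at most $3w+2\le k$.

Take a circuit of size $g$ for the $s$-$t$ paths or the Steiner trees of $G'$. Replace the input $\{\{e\}\}$ with $\{\emptyset\}$ for every new edge $e$. This gives a union--join circuit for the family $\cS$ of intersections of super arms with $E$. Contracting the replacement paths preserves connectivity, so $\cS$ is sound.

For $X\in\cH$, the set $X$ together with all new edges is a spanning tree of $G'$, and hence a Steiner tree for any terminals. The $s$-$t$ path in this tree uses every edge of $X$. In both cases, therefore, $\cH\subseteq\cS$. Theorem~\ref{thm:sizedetail} and Eq.~\eqref{eq:wk} give $g\ge k^{k/200}$.
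\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lossy}]
Use $G_w$, which has $n=N+1=O(k\log k)$ vertices. The family $\cS'$ is sound, so Theorem~\ref{thm:sizedetail} and Eq.~\eqref{eq:wk} give
\[
|\cS'\cap\cH|\le k^{k/400}k^{-k/200}|\cH|=k^{-k/400}|\cH|.
\]
Under the stated loss, every super arm costs at most $1$ and $X^*$ costs $0$. The only subtree of $X^*$ that contains $s$ and $t$ is $X^*$ itself. So every member of $\cS'$ uses an edge outside $X^*$ and costs at least $1/n$ in each round.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
(a) Use the network of Theorem~\ref{thm:size}, and delete the gates that do not lead to the output. No monomial can cancel, and $Z$ is multilinear. So every gate computes a multilinear polynomial, and the two factors of each product share no variable. Replacing each polynomial with its family of monomials gives a union--join circuit for the decision set. Theorem~\ref{thm:size} applies.

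(b) Let $\cS$ be the family of Hamiltonian cycles of $H_w$, identified with their indicator vectors. It is sound and contains $\cH$. We use the lower envelope argument of Jerrum and Snir~\cite{js}. Associate with each gate a set of nonnegative integer vectors: a unit vector or the zero vector at an input, the union at a $\min$ gate, and the sumset at a $+$ gate. On weights $\ell$, the gate computes the minimum of $\ell^\top x$ over its set. If $\mathcal{O}$ is the set at the output, then correctness for all $\ell\ge0$ gives
\[
\conv(\mathcal{O})+\R_{\ge0}^E=\conv(\cS)+\R_{\ge0}^E.
\]
Every member of $\cS$ has coordinate sum $N$, so every member of $\mathcal{O}$ has sum at least $N$. The members of $\mathcal{O}$ with sum $N$ are integer points of $\conv(\cS)\subseteq[0,1]^E$, and hence belong to $\cS$. Conversely, each member of $\cS$ is a convex combination of these vectors. As a vertex of the cube, it must be one of them.

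At each $\min$ gate whose children have different least coordinate sums, keep only the child with the smaller one. By induction, every gate now produces exactly the vectors of least sum in its former set, so the output produces $\cS$. Delete the gates that no longer lead to the output. All output vectors are $0/1$, so the children of each remaining $+$ gate have disjoint supports. This is a union--join circuit for $\cS$ of no larger size. Theorem~\ref{thm:sizedetail} and Eq.~\eqref{eq:wk} complete the proof.
\end{proof}

\end{document}
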